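# Sharp Thresholds for Simultaneous Normal Approximation in the Sparse Bradley–Terry Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Bradley–Terry model with $n$ subjects, independent $\mathrm{Bin}(T,p_n)$ numbers of comparisons per pair with $T$ fixed, and ratios of merits at most $M_n$. Han, Ye, Tan and Chen (2020) proved asymptotic normality for a fixed number of estimated merits. We determine how far this extends to all pairs at once, assuming throughout their existence condition $M_n\log n/(np_n)\to0$. Let $\Delta_n^2=(\log n)^3/\{np_n\log^2(np_n)\}$. With a Bonferroni correction, their confidence intervals have simultaneous coverage tending to one if $M_n\Delta_n^2$ stays below a small constant. If it stays above a large constant and $M_n\ge2$, the coverage tends to zero for explicit merits. Their normal approximation holds jointly for all log-ratios of merits, over rectangles, if $M_n(\log n)^3/(np_n)\to0$. When $2\le M_n\le n^{1-\epsilon}$, no estimator satisfies it uniformly in the merits unless this condition holds.

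*Key words and phrases.* Bradley–Terry model, sparsity, simultaneous inference, lower bound, moderate deviations.

## 1. Introduction

A ranking of $n$ players answers $n(n-1)/2$ questions at once. Can each answer be given an error bar so that all the error bars are correct together? How many matches are needed before the normal law can be trusted for this purpose? Could a better estimator manage with fewer? This paper studies these questions when the comparisons are sparse and the players may differ greatly in strength.

In the model of Bradley and Terry (1952), subject $i$ has a merit $u_i>0$ and wins a game against $j$ with probability $u_i/(u_i+u_j)$. We let each pair play an independent $\mathrm{Bin}(T,p_n)$ number of games, and we let $M_n$ bound the ratios of merits. Simons and Yao (1999) developed the asymptotic theory of the maximum likelihood estimate (MLE) for $p_n=1$. Han et al. (2020) treated the sparse case. They showed that the MLE exists with probability tending to one if

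$$\frac{M_n\log n}{np_n}\to0, \tag{1.1}$$

and that it is uniformly consistent if $M_n^2\Delta_n\to0$, where

$$\Delta_n=\sqrt{\frac{(\log n)^3}{np_n\log^2(np_n)}}.$$

For bounded $M_n$, this covers $p_n\ge(\log n)^3/n$. Under the stronger condition $np_n\gg M_nn^{9/10}(\log n)^{1/5}$, they proved asymptotic normality for a fixed number of merits and derived a confidence interval for $\log(u_i/u_j)$.

These conditions have since been weakened. For bounded $M_n$, Chen, Gao and Zhang (2022) obtained the optimal uniform rate when $np_n\ge C\log n$, and Gao, Shen and Zhang (2023) obtained finite-dimensional normality when $np_n\gg(\log n)^{3/2}$. Han, Tang and Xu (2024) allow growing $M_n$ and require $np_n\gg M_n^{12}(\log n)^8$ in the present model. Han, Luo and Xu (2026) prove normality for prespecified pairs on general graphs with bounded $M_n$. Bootstrap methods for simultaneous inference are given by Fan et al. (2022, 2023) and Xia and Gu (2026). To our knowledge, no sharp condition for simultaneous normal approximation has been found in this model, even for bounded $M_n$.

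Thus neither $\Delta_n$ nor the order $(\log n)^3/n$ marks the boundary of consistency. We show that both mark boundaries of simultaneous normal approximation. Under (1.1), we prove the following.

1. The Bonferroni version of the intervals of Han et al. covers all pairs with probability tending to one if $M_n\Delta_n^2\le c_1$. If $M_n\Delta_n^2\ge c_2$ and $M_n\ge2$, this probability tends to zero for some merits. The constants depend only on $T$.
2. The errors of all estimated log-ratios are jointly asymptotically normal over rectangles, with the covariance used by Han et al., if $np_n\gg M_n(\log n)^3$.
3. If $2\le M_n\le n^{1-\epsilon}$ and the last condition fails, then no estimator satisfies this approximation uniformly in the merits.

For sample means, skewness is known to create a barrier at the cube of the logarithm of the dimension (Fan, Hall and Yao (2007); Fang and Koike (2021); Chernozhukov, Chetverikov and Koike (2023)). Those results concern particular statistics, whereas the third result above concerns every estimator. The matching upper bounds require an expansion of the MLE that loses no power of $M_n$. We obtain one under (1.1) alone.

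Section 2 states the results, and Section 3 constructs the merits used in the lower bounds. Section 4 is a short discussion. The proofs are in the appendices.

## 2. Main results

Label the subjects $1,\dots,n$. Put $\theta_i=\log u_i$ and $\psi(x)=1/(1+e^{-x})$. The numbers of games $t_{ij}=t_{ji}\sim\mathrm{Bin}(T,p_n)$, $i<j$, are independent, $t_{ii}=0$, and $T$ is fixed. Given $t=(t_{ij})$, the games are independent, and $i$ beats $j$ a number $a_{ij}\sim\mathrm{Bin}(t_{ij},\psi(\theta_i-\theta_j))$ of times. The MLE $\hat\theta=\log\hat u$ is defined up to an additive constant by

$$a_i:=\sum_ja_{ij}=\sum_jt_{ij}\psi(\hat\theta_i-\hat\theta_j),\qquad i=1,\dots,n. \tag{2.1}$$

The parameter set is $\mathcal U_n=\{u:\max_{i,j}u_i/u_j\le M_n\}$. We write

$$\ell=\log n,\qquad \lambda=\frac{np_n}{M_n},\qquad \zeta=\sqrt{\ell/\lambda},$$

so that (1.1) means $\zeta\to0$. With $w_{ij}=\psi'(\theta_i-\theta_j)$, let

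$$v_i=\sum_jt_{ij}w_{ij},\qquad \mu_i=Tp_n\sum_{j=1}^nw_{ij},\qquad \sigma_i=\mu_i^{-1/2},$$

$$s_i=a_i-E(a_i\mid t),\qquad Z_i=s_i/\sqrt{v_i}.$$

Here $v_i=\operatorname{Var}(a_i\mid t)$, and $\mu_i\ge\lambda/4$. Let $\hat v_i$ be $v_i$ evaluated at $\hat\theta$, and let $\bar\Phi$ be the standard normal tail function. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $T$, and inequalities are asserted for large $n$.

**Lemma 1.** *Assume (1.1). With probability tending to one uniformly over $\mathcal U_n$, the MLE exists, and its additive constant can be chosen so that $x=\hat\theta-\theta$ satisfies, for all $i$,*

$$|v_i/\mu_i-1|\le C\zeta,\qquad |Z_i|\le C\sqrt\ell,\qquad |x_i|+|\hat v_i/v_i-1|\le C\sigma_i\sqrt\ell, \tag{2.2}$$

$$|\sqrt{v_i}\,x_i-Z_i|\le C(\sigma_iZ_i^2+\zeta), \tag{2.3}$$

$$|\sqrt{\hat v_i}\,x_i-Z_i|\le C\sigma_i(\zeta\ell+\sqrt\ell)+C\sqrt{(\log\ell)/\lambda}. \tag{2.4}$$

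**Remark 1.** By (2.2), the uniform error is $O_p(\zeta)$. Given a typical $t$, the $Z_i$ are sums of independent terms of size $O(\lambda^{-1/2})$ and have correlations $O(1/\lambda)$. Any fixed number of them are therefore asymptotically independent standard normal variables. By (2.3), both the uniform consistency and the finite-dimensional normality in Han et al. (2020) hold under (1.1) alone. The failures described below arise only when many pairs are considered together.

### 2.1. Simultaneous confidence intervals

Fix $\alpha\in(0,1)$ and define $z_n$ by $\bar\Phi(z_n)=\alpha/\{n(n-1)\}$. A Bonferroni correction of the intervals in Section 3.1 of Han et al. (2020) gives

$$\log(\hat u_i/\hat u_j)\pm z_n\sqrt{1/\hat v_i+1/\hat v_j},\qquad i<j. \tag{2.5}$$

Let $\mathcal C_n$ be the event that the MLE exists and each of these intervals contains its target $\log(u_i/u_j)$.

**Theorem 2.1.** *There are $c_1,c_2>0$, depending only on $T$, such that the following hold under (1.1).*

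*(i) If $M_n\Delta_n^2\le c_1$ for all large $n$, then $\inf_{u\in\mathcal U_n}P_u(\mathcal C_n)\to1$.*

*(ii) If $M_n\Delta_n^2\ge c_2$ and $M_n\ge2$ for all large $n$, then $\inf_{u\in\mathcal U_n}P_u(\mathcal C_n)\to0$.*

**Remark 2.** In Han et al. (2020), the factor $\log(np_n)$ comes from the length of a chain of neighbors. Here it has another source. Skewness can multiply the relevant tail probability of $Z_i$ by $\exp(c\ell^{3/2}/\sqrt\lambda)$. Two effects work in the opposite direction. The Bonferroni bound is conservative by a power of $\ell$, and only a fraction of about $1/M_n$ of the subjects, up to a logarithmic factor, can have information as low as $\lambda$. The balance occurs when $\ell^{3/2}/\sqrt\lambda$ is of order $\log(M_n\ell)$, which is then of order $\log(np_n)$.

Two special cases follow by substitution.

**Corollary 1.** *Assume (1.1) with $M_n=M\ge2$ constant. There are $c,C>0$, depending on $M$ and $T$, such that $\inf_{u\in\mathcal U_n}P_u(\mathcal C_n)$ tends to one if $np_n\ge C(\log n)^3/(\log\log n)^2$, and to zero if $np_n\le c(\log n)^3/(\log\log n)^2$.*

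**Corollary 2.** *If $np_n\ge n^\epsilon$ for a fixed $\epsilon>0$, then (1.1) alone implies $\inf_{u\in\mathcal U_n}P_u(\mathcal C_n)\to1$.*

### 2.2. Joint asymptotic normality

Let $G_1,\dots,G_n$ be independent standard normal variables, independent of $t$, and put

$$G_{ij}=G_i/\sqrt{v_i}-G_j/\sqrt{v_j}.$$

With subject $1$ as baseline, $(G_{i1})_{i>1}$ has conditional covariances $\delta_{ij}/v_i+1/v_1$. This is the covariance in Theorem 2.2 of Han et al. (2020).

For an estimator $\tilde u$, write $X_{ij}=\log(\tilde u_i/\tilde u_j)-\log(u_i/u_j)$ and

$$\rho_n(\tilde u,u)=E\sup_{(b_{ij})}\Big|P_u(X_{ij}\le b_{ij}\ \text{for all } i\ne j\mid t)-P(G_{ij}\le b_{ij}\ \text{for all } i\ne j\mid t)\Big|.$$

This distance controls the probability of simultaneous coverage by intervals of given widths, and the probability of reporting any given ranking. The conventions used when some $v_i=0$, or when the MLE does not exist, do not affect the results.

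**Theorem 2.2.** *Under (1.1),*

$$\sup_{u\in\mathcal U_n}\rho_n(\hat u,u)\le C\sqrt{\frac{M_n(\log n)^3}{np_n}}+o(1).$$

Let $\Gamma=\Gamma_1+\Gamma_2/2$, where $\Gamma_1$ and $\Gamma_2$ are independent with distribution function $\exp(-e^{-x})$.

**Theorem 2.3.** *Assume (1.1) and $2\le M_n\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. There is $c_3>0$, depending only on $T$ and $\epsilon$, with the following property. If $M_n(\log n)^3/(np_n)\ge K$ along a subsequence, for a constant $K>0$, then along that subsequence*

$$\liminf\ \inf_{\tilde u}\ \sup_{u\in\mathcal U_n}\rho_n(\tilde u,u)\ \ge\ P\big(|\Gamma|<c_3\sqrt K\big)>0.$$

*The infimum is over all estimators, which may be randomized and may use $p_n$ and $M_n$.*

**Corollary 3.** *Assume (1.1) and $2\le M_n\le n^{1-\epsilon}$. Some estimator has $\sup_{u\in\mathcal U_n}\rho_n\to0$ if and only if*

$$\frac{M_n(\log n)^3}{np_n}\to0,$$

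*and in that case the MLE does. If this ratio tends to infinity, then $\sup_{u\in\mathcal U_n}\rho_n\to1$ for every estimator.*

**Remark 3.** For constant $M_n\ge2$, joint normality fails at $p_n=(\log n)^3/n$, the sparsity in Corollary 1 of Han et al. (2020), and holds at every larger order. A bias correction cannot remove the failure. The proof shows that an estimator obeying the normal approximation would separate two groups of subjects more often than the Bayes rule does.

## 3. Examples

In this section and the appendices, we write $M=M_n$, $p=p_n$ and $q=Tp$. Both examples assume (1.1) and $M\ge2$.

### 3.1. Equal information and opposite skewness

Let $k=\min\{n,\lceil200n/M\rceil\}$. Divide $k$ subjects into a group $I$ with merit $M/2$ and a group $J$ with merit $M$. Give merit $1$ to the other $n-k$ subjects.

Put $w_I=\psi'(\log(M/2))$ and $w_J=\psi'(\log M)$. Then $0\le(n-k)w_J\le(n-k)w_I\le k/100$. The values of $\mu_i$ on the two groups are

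$$\mu_I=q\{|I|/4+2|J|/9+(n-k)w_I\},\qquad \mu_J=q\{|J|/4+2|I|/9+(n-k)w_J\}.$$

Choose the division so that $|J|-|I|$ is within $1$ of $36(n-k)(w_I-w_J)$, a number in $[0,0.36k]$. Then

$$|I|,|J|\ge0.3k\ge0.3n/M,\qquad |\mu_I-\mu_J|\le q,\qquad \lambda/4\le\mu_I,\mu_J\le0.26qk\le C\lambda. \tag{3.1}$$

The conditional third cumulant of $s_i$ is

$$\kappa_i=\sum_jt_{ij}\psi''(\theta_i-\theta_j).$$

Since $\psi''(\mp\log2)=\pm2/27$, and $-\psi'\le\psi''\le0$ on $[0,\infty)$,

$$E\kappa_i\ge q\Big(\frac{2|J|}{27}-\frac k{100}\Big)\ge\frac{qk}{100}\quad(i\in I),\qquad E\kappa_j\le-\frac{2q|I|}{27}\le-\frac{qk}{100}\quad(j\in J). \tag{3.2}$$

Thus the numbers of wins have a heavy upper tail in $I$ and a heavy lower tail in $J$.

### 3.2. Two levels of contenders

Fix $\eta>0$, and put

$$\theta_-=-\log M,\qquad v=nq\,\psi'(\theta_-),\qquad y=(\eta\sqrt v)^{1/3}.$$

Take $k_-=\lceil1/\bar\Phi(y)\rceil$ *low contenders* with log-merit $\theta_-$ and $k_+=\lceil1/\bar\Phi(2y)\rceil$ *high contenders* with log-merit $\theta_+=\theta_-+\delta$. All other subjects have log-merit $0$. We use this example only when $k=k_-+k_+=o(n)$.

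With $v_\pm=(n-k)q\,\psi'(\theta_\pm)$, choose $\delta$ to solve

$$\delta=\frac{y+\eta/(6y)}{\sqrt{v_-}}+\frac{2y}{\sqrt{v_+}}. \tag{3.3}$$

Since $T\lambda/4\le v\le T\lambda$, we have $y\to\infty$ and $y/\sqrt v\to0$. The intermediate value theorem gives a solution in $[0,4y/\sqrt v]$, and it satisfies $\delta\sim3y/\sqrt v$. In particular $\theta_+<0$, so these merits belong to $\mathcal U_n$.

## 4. Discussion

Under (1.1), the normal theory of the sparse Bradley–Terry model has three ranges. A fixed number of merits needs no further condition. The Bonferroni intervals need $M_n\Delta_n^2$ to be small. The joint law of all log-ratios needs $M_n(\log n)^3/(np_n)\to0$, whatever the estimator. The lower bounds are worst-case statements for $M_n\ge2$, and the last also requires $M_n\le n^{1-\epsilon}$.

We have not determined the critical constant in Theorem 2.1, and we make no finite-sample claim. Theorem 2.3 concerns the normal law with the covariance of Section 2.2. It does not exclude valid simultaneous inference in sparser networks by wider intervals or by a calibration that accounts for skewness.

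## Appendix A: Proof of Lemma 1

We use $M/n\le1/\lambda$ and the elementary bounds

$$e^{-|x|}/4\le\psi'(x)\le e^{-|x|},\qquad |\psi''|,|\psi'''|\le\psi'.$$

Define

$$W(\tau)=\sum_ke^{-|\tau-\theta_k|},\qquad W_i=W(\theta_i),\qquad N=\sum_k1/W_k,$$

so that $qW_i/4\le\mu_i\le qW_i$. Let $\pi(\tau)$ be the probability vector proportional to $(\psi'(\tau-\theta_k))_k$, and let $\pi_i=\pi(\theta_i)$. Let $\theta_*$ be a median of the $\theta_k$, and set

$$H=\{x:\pi(\theta_*)\cdot x=0\},\qquad \|x\|^2=q\sum_{j<k}w_{jk}(x_j-x_k)^2,\qquad \|f\|_*=\sup_{x\in H,\ \|x\|\le1}f\cdot x.$$

Finally, let $\beta_i=\sigma_i\sqrt{M/(nN)}$, and let $e_i$ be the $i$th unit vector. We need two lemmas, which are proved after Lemma 1.

**Lemma 2.** *For $u\in\mathcal U_n$, the following hold.*

*(a) $1\le N\le1+\log M$, $\ \sum_k\sigma_k^2\le4N/q$, and $q\sum_kw_{ik}\sigma_k^2\le C$.*

*(b) $\|\pi_i\|_*\le C\beta_i\le C\sigma_i/\sqrt\lambda$. If $|\theta_i-\theta_j|\le1$, then $\|\pi_i-\pi_j\|_*\le C\beta_i|\theta_i-\theta_j|$.*

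*(c) For $x\in H$, $\ \sum_k\mu_k(x_k-\pi_k\cdot x)^2\le2\|x\|^2$ and $|x_k|\le C\sigma_k\|x\|$.*

For $k\ne i$, put

$$\xi_{ik}=a_{ik}-t_{ik}\psi(\theta_i-\theta_k),\qquad m_{ik}=(t_{ik}+q)w_{ik},\qquad d_{ik}=(t_{ik}-q)w_{ik},$$

and set these to zero for $k=i$. Write $d_i=(d_{ik})_k$ and

$$\mathcal E(x,y)=\sum_{j<k}t_{jk}w_{jk}(x_j-x_k)(y_j-y_k).$$

**Lemma 3.** *Under (1.1), the following hold for all $i$ with probability tending to one uniformly over $\mathcal U_n$.*

*(a) $|v_i/\mu_i-1|\le C\zeta$, $\ \sum_km_{ik}(\sigma_i^2+\sigma_k^2)\le C$, and $\|d_i\|_*\le C$.*

*(b) $\|x\|^2/2\le\mathcal E(x,x)\le2\|x\|^2$ for all $x$. The same holds when every $t_{ik}$, $k\ne i$, is replaced by $q$.*

*(c) With $Y_k=1+\sigma_k|s_k|$, we have $Y_i\le C\sqrt\ell$, $\ \|\sum_k\xi_{ik}(e_i-e_k)\|_*\le C\sqrt\ell$, and $\sum_km_{ik}\sigma_k^2Y_k^2\le C$.*

*(d) $\sum_k\sigma_k^2Y_k^4\le\omega N/q$, where $\omega=\min(\log\ell,1/\zeta)$.*

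*(e) $|h_i\cdot s|\le C\beta_i\sqrt{\log\ell}$, where $h_i\in H$ is defined by $\mathcal E(h_i,x)=\pi_i\cdot x$ for all $x\in H$.*

**Remark 4.** The number $N$ measures how many levels of merit are occupied. The total nonlinear error grows with $N$, as Lemma 3(d) reflects. The factor $N^{-1/2}$ in $\beta_i$ cancels this growth, so that no power of $\log M$ is lost.

### A.1. Proof of Lemma 1

We modify the likelihood away from the true parameter and show afterwards that the modification is inactive. A surrogate likelihood is also used by Han, Luo and Xu (2026). Step 2 adapts the leave-one-out method of Chen et al. (2019). We work on the event of Lemma 3, intersected with one further event defined in Step 2.

*Step 1: modified equations.* Let $\eta_{jk}=\zeta^{-1/4}\sqrt\ell\,(\sigma_j+\sigma_k)$, which is at most $4\zeta^{3/4}$. Define

$$F_{jk}(z)=\int_0^z\psi'(\theta_j-\theta_k+[r])\,dr,$$

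where $[r]$ is the point of $[-\eta_{jk},\eta_{jk}]$ nearest to $r$. Then $F_{kj}(-z)=-F_{jk}(z)$ and $w_{jk}/2\le F_{jk}'\le2w_{jk}$. The equations

$$\sum_kt_{jk}F_{jk}(x_j-x_k)=\sum_k\xi_{jk}=s_j,\qquad j=1,\dots,n, \tag{A.1}$$

are the stationarity conditions of a shift-invariant function that is strongly convex on $H$. They therefore have a unique solution $x\in H$. The remainders $R_{jk}=F_{jk}(x_j-x_k)-w_{jk}(x_j-x_k)$ satisfy

$$|R_{jk}|\le2w_{jk}|x_j-x_k|\min(|x_j-x_k|,\eta_{jk}). \tag{A.2}$$

Put $D=1+\max_k|x_k|/(\sigma_kY_k)$. By Lemma 3(a) and (c),

$$\sum_km_{ik}x_k^2\le CD^2,\qquad \sum_km_{ik}(x_i-x_k)^2\le CD^2Y_i^2. \tag{A.3}$$

*Step 2: the effect of the random opponents.* Fix $i$. In (A.1), replace $t_{ik}=t_{ki}$ by $q$ and $\xi_{ik}=-\xi_{ki}$ by $0$, for all $k\ne i$. The new graph is always connected, so the new system has a unique solution $y\in H$. This solution is independent of $(t_{ik})_k$.

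The residual of $x$ in the new system is

$$f=\sum_{k\ne i}\{(q-t_{ik})F_{ik}(x_i-x_k)+\xi_{ik}\}(e_i-e_k).$$

Lemma 3(b) and $F_{jk}'\ge w_{jk}/2$ give $\|x-y\|^2/4\le f\cdot(x-y)$. By Lemma 2(c), Lemma 3, (A.3) and the Cauchy–Schwarz inequality,

$$\|x-y\|\le C\sum_km_{ik}|x_i-x_k|(\sigma_i+\sigma_k)+C\sqrt\ell\le CD\sqrt\ell. \tag{A.4}$$

For $z\in H$, write $z_k=(z_k-\pi_k\cdot z)+\pi_k\cdot z$. Lemmas 2 and 3(a) give $\sum_km_{ik}z_k^2\le C\|z\|^2/\lambda$. Applying this to $z=x-y$ and using (A.3), we obtain

$$U:=\sum_{k\ne i}(t_{ik}+q)w_{ik}^2y_k^2\le CD^2.$$

We next bound $d_i\cdot y$ in terms of $U$, conditioning only on $y$. Since $e^{z-z^2}\le1+z+z^2$ for all real $z$,

$$E\{\exp(r\,d_i\cdot y-r^2U)\mid y\}\le1$$

for every $r$ determined by $y$. Let $U_0=q\sum_{k\ne i}w_{ik}^2y_k^2$, so that $U_0\le U\le2nU_0$. If $U_0=0$, then $d_i\cdot y=0$. Otherwise, apply Markov's inequality with $r=\pm2^{-j}\sqrt{\ell/U_0}$ for the integers $0\le j\le\log_2(2n)$. Outside an event of probability $C\ell n^{-3}$, we have $|d_i\cdot y|\le|r|U+3\ell/|r|$ for all these $r$. Hence $|d_i\cdot y|\le5\sqrt{\ell U}$.

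We exclude this exceptional event for every $i$. Together with (A.4) and $\|d_i\|_*\le C$, this gives

$$|d_i\cdot x|\le CD\sqrt\ell. \tag{A.5}$$

*Step 3: the average error of the opponents.* Take the inner product of (A.1) with $h_i$. Since $\|h_i\|\le2\|\pi_i\|_*\le C\beta_i$, the Cauchy–Schwarz inequality gives

$$|\pi_i\cdot x|\le|h_i\cdot s|+C\beta_i\sqrt{\mathcal R},\qquad \mathcal R=\sum_{j<k}t_{jk}R_{jk}^2/w_{jk}.$$

The two bounds in (A.2), together with Lemma 3(a) and (d), give

$$\mathcal R\le C\zeta^{-1/2}\ell\sum_jx_j^2\le C\zeta^{-1/2}\ell D^2\omega N/q,\qquad \mathcal R\le C\sum_jv_jx_j^4\le CD^4\omega N/q.$$

Since $\beta_i^2N/q\le\sigma_i^2/\lambda$, Lemma 3(e) yields

$$|\pi_i\cdot x|\le C\sigma_i\min\big\{D\zeta^{1/4},\ D^2\sqrt{(\log\ell)/\lambda}\big\}. \tag{A.6}$$

*Step 4: removing the modification.* The $i$th equation in (A.1) is

$$v_ix_i+\sum_kt_{ik}R_{ik}=s_i+d_i\cdot x+\mu_i\,\pi_i\cdot x-qx_i/4. \tag{A.7}$$

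By (A.2), (A.3) and Lemma 3(a), $\sum_kt_{ik}|R_{ik}|\le C\zeta^{-1/4}\sqrt\ell\,DY_i$. Inserting (A.5) and the first bound in (A.6), we find

$$|x_i|\le C(1+\zeta^{1/4}D)\sigma_iY_i.$$

Thus $D\le C+C\zeta^{1/4}D$, and so $D\le C$. It follows that $|x_i|\le C\sigma_i\sqrt\ell$ and $|x_j-x_k|\le\eta_{jk}$. Therefore $\theta+x$ solves (2.1). The graph is connected by Lemma 3(b), so $\theta+x$ is the MLE.

*Step 5: the expansions.* Now (A.7) becomes

$$v_ix_i+\sum_kt_{ik}R_{ik}=s_i+O\big(\sqrt\ell+\sigma_i^{-1}\sqrt{(\log\ell)/\lambda}\big). \tag{A.8}$$

By (A.2) and (A.3), $\sum_kt_{ik}|R_{ik}|\le CY_i^2$, which proves (2.3).

Also $\sum_km_{ik}|x_k|\le C/\sigma_i$ by (A.3), and $\max_k|x_k|\le C\zeta$. Taylor's formula gives

$$\sum_kt_{ik}R_{ik}=\tfrac12\kappa_ix_i^2+O(\sqrt\ell+\zeta\ell),\qquad \hat v_i=v_i+\kappa_ix_i+O(\sigma_i^{-1}+\ell).$$

Since $|\kappa_i|\le v_i$, the second relation completes (2.2). It also gives

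$$\sqrt{\hat v_iv_i}\,x_i=v_ix_i+\tfrac12\kappa_ix_i^2+O(\sqrt\ell+\zeta\ell).$$

Comparing this with (A.8) and dividing by $\sqrt{v_i}$ proves (2.4). ∎

### A.2. Proof of Lemma 2

(a) Let $g=W'/W$, which takes values in $[-1,1]$. Away from the points $\theta_k$, we have $W''=W$ and hence $g'=1-g^2$. Subject $k$ contributes a jump $-2/W_k$ to $g$ at $\theta_k$. Moreover, $g=1$ to the left of all the points and $g=-1$ to their right. Therefore

$$\int_{\min\theta}^{\max\theta}(1-g^2)=2(N-1), \tag{A.9}$$

which gives the bounds on $N$. The second claim follows from $\mu_k\ge qW_k/4$.

If a unit interval contains $r$ of the $\theta_k$, each of these subjects has $W_k\ge r/e$. Their total contribution to $q\sum_k\sigma_k^2$ is thus at most $4e$. Summing over unit intervals and using $w_{ik}\le e^{-|\theta_i-\theta_k|}$ proves the third claim.

(b) Since $|g|\le1-(1-g^2)/2$, identity (A.9) implies

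$$\int_{\min\theta}^{\max\theta}|g|\le\log M-N+1.$$

By symmetry, assume $\theta_i\le\theta_*$. At least $n/2$ subjects have $\theta_k\ge\theta_*$, so one of them has $W_k\ge n/(2N)$. For $\tau\in[\theta_i,\theta_*]$,

$$\log\frac{W_iW_k}{W(\tau)^2}\le\int_{\theta_i}^{\theta_k}|g|,\qquad\text{and hence}\qquad W(\tau)^2\ge\underline W^2:=\frac{W_i\,n\,e^{N-1}}{2MN}.$$

The function $g/W$ has derivative $(1-2g^2)/W$ between its jumps, and all its jumps are downward. Hence $\int_{\theta_i}^{\theta_*}(1-2g^2)/W\ge-2/\underline W$. Writing $1=2(1-g^2)-(1-2g^2)$ and using (A.9), we get

$$\int_{\theta_i}^{\theta_*}\frac{d\tau}{W(\tau)}\le\frac{4N}{\underline W}.$$

The product of the $j$th and $k$th entries of $\pi(\tau)$ is at most $64w_{jk}/W(\tau)^2$. The variance of $(x_k)$ under $\pi(\tau)$ is therefore at most $64\|x\|^2/\{qW(\tau)^2\}$. The derivative $\pi'(\tau)\cdot x$ is the covariance under $\pi(\tau)$ of $x_k$ and $(\psi''/\psi')(\tau-\theta_k)$, and the latter is bounded by $1$. Consequently,

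$$\|\pi'(\tau)\|_*\le\frac{8}{\sqrt q\,W(\tau)}.$$

Integrating from $\theta_*$ gives $\|\pi_i\|_*\le32N/(\sqrt q\,\underline W)$, while

$$\frac{N^2}{q\underline W^2}\le2N^4e^{1-N}\beta_i^2\le C\beta_i^2.$$

For the Lipschitz bound, integrate from $\theta_i$ to $\theta_j$, where $W\ge W_i/e\ge\underline W/e$.

(c) Jensen's inequality gives $\mu_k(x_k-\pi_k\cdot x)^2\le q\sum_jw_{kj}(x_k-x_j)^2$. Summing over $k$ proves the first claim, and (b) then gives the second. ∎

### A.3. Proof of Lemma 3

We use the following consequence of Talagrand's inequality (Klein and Rio (2005), Theorem 1.1). Let $X_\nu$ be independent centered elements of a separable Hilbert space, with

$$|X_\nu|\le b,\qquad \sum_\nu E|X_\nu|^2\le V,\qquad \sup_{|\phi|=1}\sum_\nu E\langle\phi,X_\nu\rangle^2\le V_0.$$

Then, with probability at least $1-e^{-z}$,

$$\Big|\sum_\nu X_\nu\Big|\le C\big(\sqrt V+\sqrt{V_0z}+bz\big). \tag{A.10}$$

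One may always take $V_0=V$. Below we take $z=3\ell$ and a union bound over $i$, unless stated otherwise. We view each pair as having $T$ independent trials, each played with probability $p$.

(a) The variable $v_i$ has mean $\mu_i-q/4$, variance at most $\mu_i$ and summands at most $1$. The variable $\sum_kt_{ik}w_{ik}\sigma_k^2$ has mean at most $C$ and summands at most $4/\lambda$. Bernstein's inequality gives the first two claims. By Lemma 2(c),

$$\|d_i\|_*\le\Big(2\sum_kd_{ik}^2\sigma_k^2\Big)^{1/2}+\Big\|\sum_kd_{ik}\pi_k\Big\|_*.$$

The first term is bounded because $d_{ik}^2\le Tm_{ik}$. By Lemma 2, (A.10) applies to the second with $b=C/\lambda$ and $V=C/\lambda$.

(b) Each of the $n+1$ quadratic forms has mean $\|x\|^2$. Each is a sum of independent nonnegative forms, which are bounded on $H$ by $C\|x\|^2/\lambda$. By the matrix Chernoff inequality (Tropp (2012), Theorem 1.1), each fails the stated bounds with probability at most $2ne^{-c\lambda}$.

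(c) The first claim follows from Bernstein's inequality. The second follows from (A.10) with $b=C/\sqrt\lambda$ and $V=C$.

For the third, condition on a $t$ satisfying (a). The Euclidean vector $(\sqrt{m_{ik}}\,\sigma_k^2s_k)_k$ is a sum over independent games. We may take $b=C/\lambda$ and $V=\sum_km_{ik}\sigma_k^4v_k\le C$. Since

$$\operatorname{Var}(f\cdot s\mid t)=\mathcal E(f,f)\le2\sum_kv_kf_k^2,$$

we may also take $V_0=C/\lambda$. By (A.10), the vector has norm at most $C$, which together with (a) proves the claim.

(d) We have $EY_k^4\le C$ and $\omega\to\infty$. Apply Markov's inequality and Lemma 2(a).

(e) Condition on a $t$ satisfying (b). For fixed $h\in H$ and $1\le z\le3\ell$, (A.10) gives $|h\cdot s|\le C\|h\|\sqrt z$ with probability at least $1-e^{-z}$.

Cover the range of $\theta$ by at most $1+\ell^2$ intervals of length $1/\ell$, and choose one subject in each occupied interval. For the chosen subjects $j$, apply the bound to $h_j$ with $z=3\log\ell$. For any other subject $i$ in the same interval as $j$, apply it to $h_i-h_j$ with $z=3\ell$. The claim follows because $\beta_j\le C\beta_i$ and, by Lemma 2(b), $\|h_i-h_j\|\le C\beta_i/\ell$. ∎

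## Appendix B: Proof of the threshold for coverage

We need a uniform version of Cramér's classical expansion.

**Lemma 4.** *Let $X$ be a finite sum of independent centered variables bounded by $1$ in absolute value. Suppose that $X$ has variance $v$ and third cumulant $\gamma v$. For $1\le y\le c\sqrt v$,*

$$P(X\ge y\sqrt v)=\bar\Phi(y)\exp\Big\{\frac{\gamma y^3}{6\sqrt v}+O\Big(\frac{y^4}v+\frac y{\sqrt v}\Big)\Big\},$$

*with absolute constants. Here $|\gamma|\le1$.*

### B.1. Proof of Theorem 2.1

Note that

$$z_n^2=4\ell-\log\ell+O_\alpha(1),\qquad \zeta\ell=\sqrt M\,\Delta_n\log(np). \tag{B.1}$$

*Part (i).* Put $y_n=z_n/\sqrt2$. Then $y_n\le\sqrt{2\ell}$ and $\bar\Phi(y_n)\le C_\alpha n^{-1}\ell^{-1/4}$. If $\sqrt{\hat v_i}\,|x_i|\le y_n$ for all $i$, then $\mathcal C_n$ occurs, by the Cauchy–Schwarz inequality. By (2.4), it suffices to show that, with probability tending to one,

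$$|Z_i|<y_n-\varepsilon_i\ \text{ for all } i,\qquad\text{where }\ \varepsilon_i=\sigma_i\ell+C\sqrt{(\log\ell)/\lambda}=o(y_n).$$

Given a $t$ satisfying Lemma 3(a), Lemma 4 yields

$$P(|Z_i|\ge y_n-\varepsilon_i\mid t)\le n^{-1}\ell^{-1/4+o(1)}\exp(C\sigma_i\ell^{3/2}). \tag{B.2}$$

If $\sigma_i\ell^{3/2}>1$, then (B.1) gives

$$\sigma_i\ell^{3/2}\le2\zeta\ell\le2\sqrt{c_1}\log(np)\le2\sqrt{c_1}\log(np\,\sigma_i^2\ell^3).$$

For $c_1$ small enough, we therefore have, for every $i$,

$$\exp(C\sigma_i\ell^{3/2})\le e^C+(np\,\sigma_i^2\ell^3)^{1/20}.$$

By Lemma 2(a), the average of $np\,\sigma_i^2$ over $i$ is at most $4N\le C\ell$. By Jensen's inequality, the sum of (B.2) over $i$ is at most $\ell^{-1/4+1/5+o(1)}$. This tends to zero.

*Part (ii).* Take the merits of Section 3.1. By (3.1), (3.2) and Bernstein's inequality, $t$ has the following properties with probability tending to one:

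$$v_i=\mu_I\{1+O(\zeta)\}\ \text{ on } I\cup J,\qquad \kappa_i/v_i\ge1/30\ \text{ on } I,\qquad \kappa_i/v_i\le-1/30\ \text{ on } J.$$

Condition on such a $t$. There is $c_0>0$ such that $|\kappa_i/v_i|(2\ell)^{3/2}/(6\sqrt{v_i})\ge c_0\zeta\ell$ on $I\cup J$. Let $y=\sqrt{2\ell}\,(1+c_0\zeta/12)$. Then $\bar\Phi(y)\ge(n\ell)^{-1}e^{-c_0\zeta\ell/4}$, and Lemma 4 gives

$$P(Z_i\ge y\mid t)\ge(n\ell)^{-1}e^{c_0\zeta\ell/2},\qquad i\in I.$$

Take $c_2=4/c_0^2$. By (B.1), $e^{c_0\zeta\ell/2}\ge np$. The sum of these probabilities over $I$ is thus at least $0.3np/(M\ell)$, which tends to infinity.

Given $t$, the pairs $(a_{ij},t_{ij}-a_{ij})$, $i<j$, are independent and each is negatively associated. The $a_i$ are increasing functions of disjoint sets of these coordinates, so they are negatively associated as well (Joag-Dev and Proschan (1983)). Hence

$$P\Big(\max_{i\in I}Z_i<y\ \Big|\ t\Big)\le\prod_{i\in I}P(Z_i<y\mid t)\to0.$$

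The same argument applies to $-Z_j$, $j\in J$. With probability tending to one, there are therefore $i\in I$ and $j\in J$ with $Z_i\ge y$ and $Z_j\le-y$.

For these subjects the right side of (2.4) is $o(\zeta\sqrt\ell)$. Moreover, $\hat v_i/\hat v_j=1+O(\zeta)$, so

$$\hat v_i^{-1/2}+\hat v_j^{-1/2}=\sqrt{2(1/\hat v_i+1/\hat v_j)}\,\{1-O(\zeta^2)\}.$$

It follows that

$$\frac{x_i-x_j}{\sqrt{1/\hat v_i+1/\hat v_j}}\ge2\sqrt\ell\,\{1+c_0\zeta/12-o(\zeta)\}>2\sqrt\ell>z_n.$$

The interval (2.5) for this pair misses its target. ∎

### B.2. Proof of Lemma 4

Let $L(h)=\log Ee^{hX}$. For $0\le h\le1$, boundedness of the summands gives $cv\le L''(h)\le Cv$ and $|L'''(h)|+|L''''(h)|\le Cv$. Choose $h$ with $L'(h)=y\sqrt v$. Taylor expansion gives

$$hL'(h)-L(h)=\frac{y^2}2-\frac{\gamma y^3}{6\sqrt v}+O(y^4/v),\qquad b:=h\sqrt{L''(h)}=y\{1+O(y/\sqrt v)\}.$$

Writing $E_h$ for expectation under the exponentially tilted law,

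$$P(X\ge y\sqrt v)=e^{L(h)-hL'(h)}E_h\big[e^{-h(X-y\sqrt v)};\,X\ge y\sqrt v\big].$$

As a function of $X$, the integrand has total variation at most $2$. By the Berry–Esseen theorem, the last expectation equals

$$e^{b^2/2}\bar\Phi(b)+O(v^{-1/2})=e^{y^2/2}\bar\Phi(y)\{1+O(y/\sqrt v)\}.$$

This proves the lemma. ∎

## Appendix C: Proof of the threshold for joint normality

The upper bound rests on a coupling, which is proved in Section C.3.

**Lemma 5.** *Assume (1.1), and fix $t$ with $\min_iv_i\ge\lambda/8$. The outcomes of the games can be constructed together with independent standard normal variables $G_i$ so that $\max_i|Z_i-G_i|\le C\zeta\sqrt\ell$ with probability at least $1-4/n$.*

### C.1. Proof of Theorem 2.2

By (2.2), (2.3) and Lemma 5, with probability tending to one uniformly in $u$,

$$|x_i-x_j-G_{ij}|\le C\zeta\sqrt\ell\,\sqrt{1/v_i+1/v_j}\qquad\text{for all } i\ne j.$$

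Nazarov's inequality states that a centered Gaussian vector $\mathbf Y\in\mathbb R^m$ with unit variances and $m\ge2$ satisfies

$$P(\mathbf Y\le b+a\mathbf 1)-P(\mathbf Y\le b)\le Ca\sqrt{\log m}$$

for all $b\in\mathbb R^m$ and $a>0$ (Chernozhukov, Chetverikov and Kato (2017), Lemma A.1). Apply it, given $t$, to the $n(n-1)$ standardized variables $G_{ij}$, and average over $t$. This gives $\rho_n(\hat u,u)\le C\zeta\ell+o(1)$, as claimed. ∎

### C.2. Proof of Theorem 2.3

Take the merits of Section 3.2 with $\eta=6c_3\sqrt K$. Since $\lambda\le\ell^3/K$, we have $y^6=\eta^2v\le36c_3^2T\ell^3$. Choose $c_3$ so small that $k\le e^{3y^2}\le n^{\epsilon/3}$.

Since $p\le\ell^3n^{-\epsilon}/K$, we have $k^2p\to0$. At a cost of $o(1)$ in all probabilities, we may therefore work in the model with no games between contenders. In that model, the records of the contenders are independent. Contender $i$ plays $t_i\sim\mathrm{Bin}(T(n-k),p)$ games, with mean $d=(n-k)q$.

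Fix the set of contenders, and choose the subset $S$ of high contenders uniformly among its subsets of size $k_+$. Let $\mathcal A$ be the event that an estimator ranks every high contender strictly above every low one. Equivalently,

$$\mathcal A=\{X_{ij}<\delta\ \text{ for all low } i \text{ and high } j\}.$$

Open rectangles are increasing limits of closed ones. For each $S$, the distance $\rho_n$ therefore bounds the difference between $P_u(\mathcal A)$ and the corresponding probability for $(G_{ij})$.

*Step 1: the Gaussian probability.* A low contender has $v_i=v_-t_i/d$. For fixed real $a$ and $y'=y+a/y$, we claim that

$$P\big(G_i/\sqrt{v_i}>y'/\sqrt{v_-}\big)=E\bar\Phi\big(y'\sqrt{t_i/d}\big)\sim\bar\Phi(y')\sim e^{-a}/k_-.$$

Indeed, the Chernoff bound gives $|t_i/d-1|\le10y/\sqrt d$ outside an event of probability $2e^{-33y^2}=o(\bar\Phi(2y))$. When this inequality holds,

$$\bar\Phi\big(y'\sqrt{t_i/d}\big)\big/\bar\Phi(y')=\exp\{O(y^2|t_i/d-1|)\}.$$

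This ratio is bounded because $y^3=O(\sqrt d)$, and it tends to one in probability because $y^2=o(\sqrt d)$. The claim follows by bounded convergence. The same argument applies to the high contenders at level $2y+a/(2y)$.

By independence,

$$\max_{\rm low}\frac{G_i}{\sqrt{v_i}}=\frac{y+\Gamma_{1,n}/y}{\sqrt{v_-}},\qquad -\min_{\rm high}\frac{G_j}{\sqrt{v_j}}=\frac{2y+\Gamma_{2,n}/(2y)}{\sqrt{v_+}},$$

where $(\Gamma_{1,n},\Gamma_{2,n})\Rightarrow(\Gamma_1,\Gamma_2)$. By (3.3) and $v_+\sim v_-$,

$$P(G_{ij}<\delta\ \text{ for all low } i \text{ and high } j)\to P(\Gamma<\eta/6). \tag{C.1}$$

The left side does not depend on $S$.

*Step 2: the Bayes rule.* Let $\bar p=\delta^{-1}\int_{\theta_-}^{\theta_+}\psi$ and $L_i=a_i-\bar p\,t_i$. The posterior probability of $S$ is proportional to $\exp(\delta\sum_{i\in S}L_i)$. The probability of recovering $S$ is thus maximized by selecting the $k_+$ largest $L_i$. On $\mathcal A$, the estimator recovers $S$. Averaging over $S$, we get

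$$P(\mathcal A)\le P\Big(\max_{\rm low}L_i\le\min_{\rm high}L_j\Big). \tag{C.2}$$

*Step 3: the Bayes probability.* Let

$$\gamma=\frac{\psi''(\theta_-)}{\psi'(\theta_-)}=\frac{M-1}{M+1}\ge\frac13.$$

Given $S$, each $L_i$ is a sum of $T(n-k)$ independent terms with values in $\{0,1-\bar p,-\bar p\}$. Since $|\psi(\theta_\pm)-\bar p|\le C\delta\psi'(\theta_\pm)$, its first three cumulants are

$$m_\pm=d\{\psi(\theta_\pm)-\bar p\},\qquad v_\pm\{1+O(\delta^2)\},\qquad v_\pm\{\gamma+O(\delta)\}.$$

We have $y^3/\sqrt{v_\pm}\to\eta$, $y^4/v\to0$ and $y\delta\to0$. Apply Lemma 4 to the upper tail of the low contenders near level $y$, and to the lower tail of the high contenders near level $2y$. This gives

$$\max_{\rm low}L_i=m_-+\sqrt{v_-}\Big(y+\frac{\Gamma_{1,n}'+\gamma\eta/6}{y}\Big),$$

$$\min_{\rm high}L_j=m_+-\sqrt{v_+}\Big(2y+\frac{\Gamma_{2,n}'-4\gamma\eta/3}{2y}\Big),$$

where $(\Gamma_{1,n}',\Gamma_{2,n}')\Rightarrow(\Gamma_1,\Gamma_2)$.

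The logistic function satisfies $m_+-m_-=2\sinh(\delta/2)\sqrt{v_-v_+}$. Since $v\delta^3$ is bounded, (3.3) gives

$$m_+-m_-=\Big(y+\frac\eta{6y}\Big)\sqrt{v_+}+2y\sqrt{v_-}+o(\sqrt v/y).$$

Furthermore, $\sqrt{v_+}-\sqrt{v_-}\sim\gamma\delta\sqrt v/2$, so that

$$y(\sqrt{v_+}-\sqrt{v_-})=\frac{\sqrt v}{y}\Big\{\frac{3\gamma\eta}2+o(1)\Big\}.$$

Combining the last four displays,

$$\frac y{\sqrt v}\Big(\min_{\rm high}L_j-\max_{\rm low}L_i\Big)=\frac\eta6+\Big(-\frac32-\frac16+\frac23\Big)\gamma\eta-\Gamma_{1,n}'-\frac{\Gamma_{2,n}'}2+o_p(1).$$

The nonrandom part equals $\eta/6-\gamma\eta\le-\eta/6$. By (C.2), every estimator has some $S$ for which

$$P_u(\mathcal A)\le P(\Gamma\le-\eta/6)+o(1),$$

where the $o(1)$ does not depend on the estimator. Comparison with (C.1) gives $\sup_u\rho_n(\tilde u,u)\ge P(|\Gamma|<\eta/6)-o(1)$. ∎

### C.3. Proof of Lemma 5

We use a martingale embedding, following the idea of Eldan, Mikulincer and Zhai (2020). Comparing with a diagonal covariance allows us to control each coordinate separately.

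*Step 1: construction.* For each game $\nu$ between $j<k$, take an independent standard Brownian motion $B_\nu$. Stop it at the time $\tau_\nu$ when it leaves $(-p_\nu,1-p_\nu)$, where $p_\nu=\psi(\theta_j-\theta_k)$. Then $B_\nu(\tau_\nu)$ has the law of the centered outcome, and $E\tau_\nu=w_{jk}$. Put

$$b_\nu=\frac{e_j}{\sqrt{v_j}}-\frac{e_k}{\sqrt{v_k}},\qquad Z(r)=\sum_\nu B_\nu(r\wedge\tau_\nu)\,b_\nu,\qquad \Sigma(r)=\sum_\nu1(\tau_\nu>r)\,b_\nu b_\nu^\top.$$

Then $Z(\infty)=(Z_i)_i$. By adding independent Brownian noise on the kernel of $\Sigma$ and using Lévy's characterization, we can write $dZ=\Sigma^{1/2}d\mathbf B$ for a standard Brownian motion $\mathbf B$ in $\mathbb R^n$.

Let

$$f_i(r)=E\Sigma_{ii}(r)=v_i^{-1}\sum_{\nu\ni i}P(\tau_\nu>r).$$

Since $\int_0^\infty f_i=1$, the variables $G_i=\int_0^\infty\sqrt{f_i}\,d\mathbf B_i$ are independent standard normal.

*Step 2: the quadratic variation.* Fix $i$ and write $f=f_i$. From any starting point, Brownian motion stays in an interval of length one until time $r$ with probability at most $Ce^{-2r}$. By the Markov property,

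$$P(\tau_\nu>r+r')\le Ce^{-2r'}P(\tau_\nu>r),\qquad f(r+r')\le Ce^{-2r'}f(r). \tag{C.3}$$

The function $f$ is continuous and $4\le f(0)\le4M$, so we can choose $r_0$ with $f(r_0)=\zeta^2$. By (C.3),

$$r_0\le C\ell,\qquad \int_0^{r_0}\frac1f\le C\zeta^{-2},\qquad \int_{r_0}^\infty f\le C\zeta^2.$$

The difference $Z_i-G_i$ is the terminal value of a continuous martingale with total quadratic variation

$$Q=\int_0^\infty\big|(\Sigma^{1/2}-\sqrt f)e_i\big|^2\,dr.$$

The integrand is at most $\Sigma_{ii}+f$. By the spectral theorem, it is also at most

$$\frac{|(\Sigma-f)e_i|^2}f\le\frac{(\Sigma_{ii}-f)^2}f+\frac{C\,\Sigma_{ii}}{\lambda f},$$

where we used $\sum_{k\ne i}\Sigma_{ik}^2\le T\,\Sigma_{ii}/\min_kv_k$.

Put $\Lambda^2=\int_0^{r_0}(\Sigma_{ii}-f)^2/f$. Use the second bound before $r_0$ and the first after $r_0$. The Cauchy–Schwarz inequality then gives

$$Q\le\Lambda^2+\frac C\lambda\Big(r_0+\frac\Lambda\zeta\Big)+\frac1{v_i}\sum_{\nu\ni i}(\tau_\nu-r_0)_++C\zeta^2. \tag{C.4}$$

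*Step 3: concentration.* The variable $\Lambda$ is the norm in $L^2[0,r_0]$ of the sum of the independent centered functions

$$X_\nu(r)=\frac{1(\tau_\nu>r)-P(\tau_\nu>r)}{v_i\sqrt{f(r)}},\qquad \nu\ni i.$$

In (A.10), we may take $b=C/(\lambda\zeta)$ and $V=r_0/v_i\le C\zeta^2$. For $\phi$ of unit norm, (C.3) gives

$$\sum_\nu E\langle\phi,X_\nu\rangle^2\le\frac1{v_i}\iint|\phi(r)\phi(r')|\frac{f(r\vee r')}{\sqrt{f(r)f(r')}}\le\frac C{v_i}\iint|\phi(r)\phi(r')|\,e^{-|r-r'|}\le\frac C\lambda.$$

Hence $\Lambda\le C\zeta$ with probability at least $1-n^{-2}$.

Also, (C.3) gives $Ee^{(\tau_\nu-r_0)_+}\le1+CP(\tau_\nu>r_0)$. By independence and Markov's inequality,

$$\sum_{\nu\ni i}(\tau_\nu-r_0)_+\le Cv_i\zeta^2+2\ell$$

with probability at least $1-n^{-2}$. Thus (C.4) gives $Q\le C\zeta^2$ with probability at least $1-2n^{-2}$.

Finally, the exponential inequality for continuous martingales gives

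$$P\big(|Z_i-G_i|>2\sqrt C\,\zeta\sqrt\ell,\ Q\le C\zeta^2\big)\le2n^{-2}.$$

A union bound over $i$ finishes the proof. ∎
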